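# Weighted Partial Optimal Transport on the Circle for All Transported Masses: One Cut for Every Convex Cost in $O(N\log N)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The *profile* of partial optimal transport gives the least cost of moving each possible amount of mass between two measures. On the circle, Kolouri (2026) computes it in $O(N\log N)$ time, along with one cut that reduces every mass to the line. That result requires distinct atoms, equal weights, and cost equal to distance. We show that the cut needs none of these assumptions once it may split an atom. It exists for all finite measures and every continuous nondecreasing cost of the distance. For $N$ arbitrarily weighted atoms and any convex cost, it is found in $O(N\log N)$ time.

For $W_1$ with arbitrary weights we then compute a linear-size description of optimal plans for all masses, in $O(N\log N)$ time and $O(N)$ memory. For histograms, the exact profile is listed within the same bounds. For $W_p$ with any fixed real $p\ge1$ and arbitrary weights, the whole profile is obtained within a factor $1+\varepsilon$ in $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ time. Exact listing cannot be near-linear in general: weighted $W_1$ profiles have $\Theta(N^2)$ pieces in the worst case.

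## 1 Introduction

Partial optimal transport moves a prescribed amount of mass and discards the rest (Caffarelli and McCann, 2010; Figalli, 2010). Since a suitable amount depends on the data, one wants to solve for all amounts together. For equally weighted points on the line, the PAWL algorithm of Chapel and Tavenard (2025) does so for $W_1$ in $O(N\log N)$ time. Angrick et al. (2026) treat $W_p$, for integer $p$, in $O(pN\log^2N)$ time. The PAWC algorithm of Kolouri (2026) carries the $W_1$ bound to the circle and constructs a gap at which the circle can be opened for every mass at once.

Equal weights exclude much circular data. Hue and orientation histograms have unequal weights on shared bins. Two empirical probability measures with different sample sizes also have unequal weights. Moreover, the squared distance is often the preferred cost. Kolouri (2026) names unequal weights, costs other than $W_1$, and degenerate inputs as the three limitations of PAWC.

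Weights change the structure of the problem. Every gap may fail as a cut (Example 1). The marginal cost may also change many times while no atom saturates, so an algorithm that performs one augmentation at a time needs quadratic time (Theorem 4).

**Contributions.** We identify a valid cut as a source whose capacity constraint is redundant, and we locate one by writing every convex cost as a separable flow cost (Section 3). On the resulting line, a sweep jumps from one saturation to the next and skips the intermediate augmentations (Section 4). Section 5 applies this to spherical slicing, and Section 6 gives lower bounds. All algorithms are deterministic, and their running times in the table do not depend on the magnitudes of the weights or coordinates.

| Measures | Cost | Result | Time |
|---|---|---|---|
| equal weights (Kolouri, 2026) | $W_1$ | cut and exact profile | $O(N\log N)$ |
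| any finite measures | continuous, nondecreasing | a cut exists | n/a |
| any weights | any convex | the cut | $O(N\log N)$ |
| any weights | $W_1$ | exact plans for all masses, implicitly | $O(N\log N)$ |
| histograms on $n$ bins | $W_1$ | exact profile | $O(n\log n)$ |
| any weights | $W_p$, fixed real $p\ge1$ | profile within $1+\varepsilon$ | $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ |
| equal weights, distinct points | $W_p$, integer $p$ | exact profile, via Angrick et al. | $O(pN\log^2N)$ |

## 2 Background

### 2.1 Weighted partial transport on the circle

Let $d_\circ$ be the geodesic distance on $\mathbb R/L\mathbb Z$, and let $\mu,\nu$ be nonzero finite measures. By symmetry, assume that their total masses satisfy $|\mu|\ge|\nu|$. Put $K=|\nu|$ and $D=|\mu|-|\nu|$. A *plan* is a nonnegative measure $\pi$ on pairs whose marginals are at most $\mu$ and $\nu$. The profile is

$$\mathrm{PW}_\circ(s)=\min_{|\pi|=s}\int h(d_\circ(x,y))\,d\pi,\qquad 0\le s\le K .$$

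We refer to the case $h(x)=x^p$ as $W_p$. Line instances use the cost $h(|x-y|)$.

**Assumption 1 (Standing assumptions).** The measures have $N$ atoms in total, with arbitrary positive weights and possibly coincident positions. The function $h:[0,L]\to[0,\infty)$ is convex and nondecreasing, with $h(0)=0$. Arithmetic operations, comparisons and evaluations of $h$ take unit time.

Atoms of $\mu$ are *sources* and atoms of $\nu$ are *targets*. Sort them, breaking ties arbitrarily, and extend the positions periodically: $z_i\le z_{i+1}$ and $z_{i+N}=z_i+L$. Atom $i$ has weight $b_i>0$ and sign $\sigma_i$, equal to $+1$ for a source and $-1$ for a target. *Gap $i$* lies between atoms $i$ and $i+1$ and has length $\ell_i=z_{i+1}-z_i\ge0$.

Let $F_i$ and $G_i$ be the cumulative source and target masses through atom $i$, with $F_0=G_0=0$. Put $H_i=F_i-G_i$, so that $H_{i+N}=H_i+D$.

A *cut* is a pair of measures on an interval $[\theta,\theta+L]$ that project to $\mu$ and $\nu$. It is *simultaneous* if its line profile equals $\mathrm{PW}_\circ$ on all of $[0,K]$. For a source $u$ and $0\le\alpha\le b_u$, the cut $(u,\alpha)$ consists of the atoms $u,\dots,u+N$, where the two end copies of $u$ have weights $\alpha$ and $b_u-\alpha$. Its profile is $\mathrm{PW}_{u,\alpha}$.

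### 2.2 Computing transport profiles

Phatak et al. (2023) compute profiles for general costs by successive augmentation. The near-linear profile algorithms of Chapel and Tavenard (2025), Angrick et al. (2026) and Kolouri (2026) all assume equal weights. Bai et al. (2023) solve the line problem for one fixed penalty. On the circle, Delon et al. (2010) and Rabin et al. (2011) solve balanced transport by optimising a shift, which for $W_1$ is a weighted median. The first step of our cut rule generalises that optimisation.

The sweep takes its cells and candidates from PAWL and PAWC. It also draws on total variation denoising, whose $L^1$ form is linked to the flat norm (Morgan and Vixie, 2007). In one-dimensional fused lasso paths, neighbouring groups only merge (Friedman et al., 2007), and Hoefling (2010) schedules these merges for the quadratic loss. Nitayanont et al. (2024) generate the path for piecewise linear losses by minimum cuts. Our sweep follows the merge principle and keeps all changes between merges implicit.

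**Why a gap is not enough.** The simultaneous cut of PAWC lies in a gap. With weights, there may be no such gap.

**Example 1.** Let $L=9$, $\mu=2\delta_0+\delta_3$ and $\nu=\delta_2+2\delta_5$. The circular costs at $s=1,2,3$ are $1,4,8$. Cutting in $(2,3)$ gives cost $2$ at $s=1$. Cutting in $(0,2)$ or $(3,5)$ gives cost $5$ at $s=2$. Cutting in $(5,9)$ gives cost $9$ at $s=3$. Splitting the atom at $0$ into two halves attains all three optimal values.

## 3 Structure of weighted circular transport

### 3.1 A slack source: one cut for every monotone cost

The *relaxed instance* at a source $u$ has the atoms $u,\dots,u+N$, with unlimited weight at both ends. Write $\mathrm{PW}_u^\infty$ for its profile. The next lemma certifies a cut for all masses by one equality at full mass.

**Lemma 1 (Cut criterion; proved in Appendix B).** *For every nondecreasing $h$,*

$$\mathrm{PW}^\infty_u\le \mathrm{PW}_\circ\le \mathrm{PW}_{u,\alpha}.$$

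*If $\mathrm{PW}_{u,\alpha}(K)=\mathrm{PW}^\infty_u(K)$, then $(u,\alpha)$ is simultaneous.*

**Theorem 1 (Simultaneous cut; proved in Appendix B).** *Any two nonzero finite Borel measures on the circle admit a simultaneous cut for each continuous nondecreasing $h:[0,L]\to[0,\infty)$.*

Theorem 1 does not use Assumption 1. In particular, it covers concave and truncated costs.

### 3.2 Tolls: convex costs as separable flows

Charge each unit of mass that crosses gap $i$ on its way to target $j$ the *toll*

$$\tau_i(j)=\bigl|h(|z_j-z_i|)-h(|z_j-z_{i+1}|)\bigr| .$$

The tolls along a trip telescope to its cost. By convexity, $\tau_i(j)$ is nondecreasing as $j$ moves away from gap $i$ on either side. Call any nonnegative numbers with this monotonicity a *toll system*. The cost of a trip is then the sum of its tolls.

For $0\le f\le K$, let $\varphi_i(f)$ be the total toll at gap $i$ of the first $f$ units of target mass to its right. Define $\varphi_i(-f)$ in the same way to the left, and extend $\varphi_i$ beyond $[-K,K]$ with its extreme slopes. Then $\varphi_i$ is convex, piecewise linear and nonnegative, and $\varphi_i(0)=0$. For the tolls of $h$ we have $\varphi_{i+N}=\varphi_i$. For $W_1$ we have $\varphi_i(f)=\ell_i|f|$.

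Consider a cut $(u,\alpha)$ or a relaxed instance. A *flow* assigns a number $f_i$ to each gap, with value zero on the two outer gaps, so that the *used masses*

$$\rho_i=\sigma_i(f_i-f_{i-1})$$

lie between $0$ and the weights of the atoms. Its mass is the sum of $\rho_i$ over sources, and its cost is $\Phi(f)=\sum_i\varphi_i(f_i)$. Its *monotone plan* couples the used masses in index order. A flow is *tight* if $f_{j-1}\ge0\ge f_j$ at every unsaturated target $j$.

**Lemma 2 (Separable formulation; proved in Appendix C).** *For every toll system, the optimal cost at mass $s$ equals the minimum of $\Phi$ over flows of mass $s$. The monotone plan of a tight flow $f$ costs exactly $\Phi(f)$.*

For $W_1$ this is the classical flow formulation. For other costs, $\Phi$ is only a lower bound on the cost of a general plan, and the lemma says that the bound is attained at the optimum.

### 3.3 A shift and a prefix sum: the cut in $O(N\log N)$

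The following rule finds the cut without solving any partial transport problem.

1. Find a minimiser $t$ of $\Psi(t)=\sum_{i=1}^N\varphi_i(H_i-t)$ between the least and greatest of $H_1,\dots,H_N$. Put $e_i=H_i-t$ for $i\in\mathbb Z$.
2. Choose $\xi_i\in\partial\varphi_i(e_i)$, $1\le i\le N$, with sum zero. Let $u\in\{1,\dots,N\}$ minimise $\xi_1+\dots+\xi_{u-1}$.
3. While $e_u<0$, increase $u$. Then, while $e_{u-1}>0$, decrease $u$. Return $(u,\alpha)$ with $\alpha=e_u$.

**Theorem 2 (Computing the cut; proved in Appendix D).** *Under Assumption 1, the rule returns a simultaneous cut. It can be carried out in $O(N\log N)$ time and $O(N)$ memory, and for $W_1$ in $O(N)$ time after sorting. If all weights are integer multiples of $w$, so is the computed $\alpha$.*

With equal weights, the cut therefore falls in a gap. In the setting of PAWC, a weighted median, a prefix sum and one call to PAWL suffice. Other line algorithms transfer in the same way.

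**Corollary 1 (Equal weights; proved in Appendix D).** *For equally weighted distinct points on the circle and an integer $p\ge1$, the exact $W_p$ profile is computable in $O(pN\log^2N)$ time.*

## 4 The weighted sweep: $O(N)$ events, $O(N\log N)$ overall

Take the cut of Theorem 2 and delete an end copy if its weight is zero. Renumber the atoms $1,\dots,N'$, where $N'\le N+1$, and recompute $H_0=0,H_1,\dots,H_{N'}$ from their weights. The *level* of gap $i$ is $a_i=H_i-f_i$. The unused mass of atom $i$ is then $\sigma_i(a_i-a_{i-1})$.

Each atom is *open* or *closed*, and only saturated atoms are closed. The open atoms divide the gaps $0,\dots,N'$ into *cells*. On a cell $C$ the level is a constant $a_C$. A cell between open atoms $u<v$ has sign $\chi_C=(\sigma_u-\sigma_v)/2$, and a cell containing an outer gap has sign $0$.

Cells of nonzero sign are *candidates*. To *advance* a candidate by $\eta$ is to add $\chi_C\eta$ to its flows. This uses $\eta$ more mass at both endpoints and changes its level by $-\chi_C\eta$. For a candidate, define

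$$\partial_C(a)=\sum_{i\in C}\partial\varphi_i(H_i-a),\qquad S_C(\lambda)=\{a:\chi_C\lambda\in\partial_C(a)\}.$$

Its *marginal* is $\max\bigl(\chi_C\,\partial_C(a_C)\bigr)$, the rate at which advancing raises $\Phi$. For other cells put $S_C(\lambda)=\{a_C\}$.

**Lemma 3 (Three safe moves; proved in Appendix E).** *Start with $f=0$, price $\lambda=0$ and all atoms open. Apply any finite sequence of the following moves:*

- *raise $\lambda$ to a value exceeding no candidate's marginal;*
- *advance a candidate while its marginal equals $\lambda$, without overdrawing its endpoints;*
- *close a saturated atom.*

*For any toll system, the monotone plan is at all times optimal for its mass, and used masses never decrease. When no candidate remains, the mass is $K$.*

An open atom $v$ has an *upper* cell $C$ and a *lower* cell $C'$, and its unused mass is $a_C-a_{C'}$. The upper cell lies to the right of a source and to the left of a target. The upper level can only fall, and the lower level can only rise. If either cell is a candidate, a *meeting pair* for $v$ is a price $\kappa_v\ge\lambda$ together with a level

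$$a_v^*\in S_C(\kappa_v)\cap S_{C'}(\kappa_v).$$

> **Algorithm 1: weighted partial transport for all masses**
>
> 1. Sort the atoms, compute the cut of Theorem 2, and unroll.
> 2. Set $f=0$ and $\lambda=0$, and open all atoms.
> 3. Keep the endpoints of all candidates in a heap keyed by $\kappa_v$.
> 4. **While** the heap is nonempty, take $v$ with least key, with upper cell $C$ and lower cell $C'$:
>    - *Drift.* If $\kappa_v>\lambda$, set $\lambda=\kappa_v$. Every candidate $E$ advances to the nearest point of $S_E(\lambda)$. Its new level is computed only when needed.
>    - *Contact.* Clip $a_v^*$ to $[a_{C'},a_C]$. Advance $C$, then $C'$, towards this level, stopping as soon as an endpoint of either cell is saturated.
>    - *Merge.* Close that endpoint and remove it from the heap. Update the entries of the endpoints of the merged cell.
> 5. **Return** the cut and the *schedule*: the log of prices, computed levels and closures.

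**Theorem 3 (Correctness and complexity; proved in Appendices F and G).** *Under Assumption 1, the schedule has size $O(N)$ and determines optimal plans $\pi_s$, $0\le s\le K$, whose marginals increase with $s$. Moreover:*

*(a) For $W_1$, Algorithm 1 takes $O(N\log N)$ time and $O(N)$ memory. Any prescribed $\pi_s$ and its exact cost are recovered within the same bounds. For general convex $h$, both tasks take $O(N^2\log N)$ time.*

*(b) The $W_1$ profile has $O(N^2)$ linear pieces and is listed in $O(N^2\log N)$ time. If all weights are integer multiples of $w$, it is listed in $O((N+K/w)\log N)$ time and $O(N+K/w)$ memory.*

*(c) For two histograms with arbitrary weights on $n$ equally spaced bins, the exact $W_1$ profile is listed in $O(n\log n)$ time and $O(n)$ memory.*

*(d) Fix a real $p\ge1$. For $W_p$ and $0<\varepsilon<1$, an explicit convex piecewise linear function $Q$ with*

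$$Q(s)\le \mathrm{PW}_\circ(s)\le(1+\varepsilon)\,Q(s)\qquad\text{for all }s\in[0,K]$$

*is computed in $O(\varepsilon^{-1}N\log^2(N/\varepsilon))$ time.*

The main theorem of Kolouri (2026) is the case of equal weights and distinct points in (a) and (b).

## 5 Slicing weighted measures on the sphere

Following Bonet et al. (2023), Kolouri (2026) compares measures on $\mathbb S^{d-1}$ by averaging their partial transport costs over projections onto great circles. That construction requires a common atom weight. Projection preserves weights, so Theorem 3 applies to each slice of arbitrarily weighted measures, including samples with weights $1/n$ and $1/m$.

With $J$ slices, the average $W_1$ cost at a prescribed mass is computed exactly in $O(JN(d+\log N))$ time. For $W_p$, averaging the $J$ functions of Theorem 3(d) gives the average profile within a factor $1+\varepsilon$ at every mass.

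## 6 Lower bounds

Theorem 3(a) gives an implicit output and Theorem 3(d) an approximate one. The next theorem shows that an exact explicit profile cannot replace them.

**Theorem 4 (Limits on exact profiles; proved in Appendix H).** *The following hold for $W_1$, on both the line and the circle.*

*(a) For each $r\ge1$, some instance with $N=3r+1$ atoms has a profile with $r(r+1)$ linear pieces.*

*(b) From two $r\times r$ zero-one matrices, one can build in $O(r^2)$ time an instance with $N=r(3r+1)$ atoms whose profile has at most $N$ pieces. The matrix product can be read from this profile in $O(r^2)$ time.*

Thus the bound $O(N^2)$ on the number of pieces is tight. Even for profiles with at most $N$ pieces, exact listing in $N^{1+o(1)}$ time would multiply such matrices in $r^{2+o(1)}$ time. Angrick et al. (2026) use matrix multiplication as a barrier for a different problem, namely transport queries between two intervals.

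## 7 Discussion

For every convex cost and all weights, the circular profile reduces to one line profile in the time needed to sort. For $W_1$, arbitrary weights leave the cost of following the solution path unchanged, although they can make the profile quadratically long.

Two questions remain. For nonconvex costs we prove that the cut exists but give no near-linear way to find it. For $p>1$ with arbitrary weights, our exact algorithm is near-quadratic, and only the approximation is near-linear. All bounds assume exact arithmetic, and we report no experiments.

## References

- R. K. Ahuja, T. L. Magnanti, J. B. Orlin. *Network Flows*. Prentice Hall, 1993.
- S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
- Y. Bai, B. Schmitzer, M. Thorpe, S. Kolouri. Sliced optimal partial transport. *CVPR*, 2023.
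- C. Bonet, P. Berg, N. Courty, F. Septier, L. Drumetz, M.-T. Pham. Spherical sliced-Wasserstein. *ICLR*, 2023.
- L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.
- L. Chapel, R. Tavenard. One for all and all for one: efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.
- J. Delon, J. Salomon, A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.*, 2010.
- A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 2010.
- J. Friedman, T. Hastie, H. Höfling, R. Tibshirani. Pathwise coordinate optimization. *Ann. Appl. Stat.*, 2007.
- H. Hoefling. A path algorithm for the fused lasso signal approximator. *J. Comput. Graph. Statist.*, 2010.
- D. B. Johnson, T. Mizoguchi. Selecting the $K$th element in $X+Y$ and $X_1+X_2+\dots+X_m$. *SIAM J. Comput.*, 1978.
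- S. Kolouri. Partial optimal transport on the circle for all transported masses in $O(N\log N)$. arXiv:2608.23910, 2026.
- S. P. Morgan, K. R. Vixie. $L^1$TV computes the flat norm for boundaries. *Abstr. Appl. Anal.*, 2007.
- T. Nitayanont, C. Lu, D. S. Hochbaum. Path of solutions for fused lasso problems. *ICPRAM*, 2024.
- A. Phatak, S. Raghvendra, C. Tripathy, K. Zhang. Computing all optimal partial transports. *ICLR*, 2023.
- J. Rabin, J. Delon, Y. Gousseau. Transportation distances on the circle. *J. Math. Imaging Vision*, 2011.

## Appendix overview

Appendix A runs the method on Example 1. Appendices B–D prove the results of Section 3. Appendices E–G analyse the sweep, and Appendix H proves the lower bounds.

## A A worked example

In Example 1, $H=(2,1,2,0)$ and $\ell=(2,1,2,4)$. The weighted median is $t=1$, and $\xi=(2,0,2,-4)$. The prefix sums are $0,2,2,4$, so the rule returns $u=1$ and $\alpha=1$. The cut has unit sources at $0,3,9$, a unit target at $2$, and a target of weight two at $5$.

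At price $1$, the cell $[2,3]$ advances by one unit and both endpoints close. The merged cell $[0,5]$ has marginal $2-1+2=3$, because advancing it cancels the flow on $[2,3]$. At price $3$ it advances by one unit, which saturates the source at $0$. At price $4$, the cell $[5,9]$ advances by one unit. The costs are $1,4,8$.

## B The cut criterion and the existence of a cut

**Proof of Lemma 1.** A plan for the cut projects to a circular plan of no greater cost. This gives the second inequality.

For the first, lift each pair $(x,y)$ of a circular plan to the atoms $u,\dots,u+N$. If $x$ is the atom $u$, use the copy nearer to $y$, which is at distance $d_\circ(x,y)$. Otherwise, keep the pair if $|x-y|=d_\circ(x,y)$. In the remaining case, the geodesic leaves one end of the interval and enters at the other. Some copy of $u$ is then within $d_\circ(x,y)$ of $y$, and we draw the mass from that copy. The cost does not increase.

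Now let $\pi$ be optimal for the cut at mass $K$. By hypothesis, it is optimal for the relaxed instance. Let $\pi'$ be an optimal relaxed plan of mass $s$. Regard both as flows in the network

$$\text{super-source}\to\text{sources}\to\text{targets}\to\text{super-sink}.$$

Flow decomposition (Ahuja et al., 1993, Chapter 3) gives $\pi-\pi'=\Pi+Z$. Here $\Pi$ is a sum of flows along simple paths from the super-source to the super-sink, and $Z$ is a sum of cycle flows. Each path and cycle changes each of its arcs in the same direction as $\pi-\pi'$.

Hence $\pi-Z$ and $\pi'+Z$ lie between $\pi$ and $\pi'$ on every arc. They are feasible, with masses $K$ and $s$. Optimality of $\pi$ shows that $Z$ has nonpositive cost, so $\pi'+Z=\pi-\Pi$ is optimal at mass $s$. A simple path never returns to the super-source. Therefore $\pi-\Pi$ draws no more from any source than $\pi$ does, and it is feasible for the cut. This gives $\mathrm{PW}_{u,\alpha}(s)\le\mathrm{PW}_u^\infty(s)$. ∎

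**Proof of Theorem 1.** *Finite supports and strictly increasing $h$.* Merge coincident sources, and let $\pi$ be an optimal circular plan of mass $K$. With $i$ ranging over sources and $j$ over targets, the dual problem is

$$\max\ \sum_j\gamma_jb_j-\sum_i\beta_ib_i\quad\text{subject to}\quad \gamma_j-\beta_i\le h(d_\circ(z_i,z_j)),\quad\beta_i\ge0 .$$

Subtracting $\min_i\beta_i$ from all variables preserves feasibility and adds $D\min_i\beta_i\ge0$ to the objective. So some dual optimum has $\beta_u=0$ for a source $u$. By duality, $\pi$ remains optimal when the capacity constraint of $u$ is deleted.

Lift $\pi$ to the atoms $u,\dots,u+N$, using the nearer copy for pairs that start at $u$. No other pair in its support has $d_\circ(x,y)<|x-y|$. Otherwise $u$ would be strictly closer to $y$ than $x$ is, and drawing that mass from $u$ would lower the cost. The lift thus has the same cost as $\pi$.

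It is a plan for $(u,\alpha)$, where $\alpha$ is the mass it draws from the left copy. It is also optimal for the relaxed instance, because relaxed plans project, at no greater cost, to circular plans without the constraint at $u$. Lemma 1 applies.

*The general case.* On a compact metric space, the cost at mass $s$ is continuous under weak convergence of measures of fixed total masses and uniform convergence of continuous costs. Indeed, couple each approximating measure with its limit so that the mean displacement tends to zero. Pushing a plan through these couplings, in either direction, gives a feasible plan of the same mass. By uniform continuity, its cost changes by $o(1)$, uniformly over plans.

Round $\mu,\nu$ to a grid of mesh $L/k$, and replace $h(x)$ by $h(x)+x/k$. The first part gives simultaneous cuts on intervals $[\theta_k,\theta_k+L]\subset[0,2L]$. Along a subsequence, $\theta_k\to\theta$ and both lifted measures converge weakly. The limits are supported on $[\theta,\theta+L]$ and project to $\mu,\nu$. Extend $h$ by a constant beyond $L$. Continuity on the circle and on $[0,2L]$ shows that the limiting cut is simultaneous. ∎

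## C The separable formulation

**Proof of Lemma 2.** *Lower bound.* Suppose a plan sends mass $f^+$ rightwards and $f^-$ leftwards across gap $i$. No target receives more than its weight, and nearer targets have no larger tolls. The tolls paid at this gap therefore total at least

$$\varphi_i(f^+)+\varphi_i(-f^-)\ge\varphi_i(f^+-f^-).$$

The net crossings form a flow $f$ of the same mass, and the plan costs at least $\Phi(f)$.

*Tight flows.* Let $f$ be tight with $f_i>0$. In its monotone plan, mass crosses gap $i$ only rightwards, and it fills the first $f_i$ units of *used* target mass on the right. Let $j^*$ be the last target it reaches. Every target $j$ with $i<j<j^*$ has $f_j>0$ and is therefore saturated. So the crossing mass fills the first $f_i$ units of *available* target mass and pays exactly $\varphi_i(f_i)$. The case $f_i<0$ is symmetric, and nothing crosses when $f_i=0$.

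*A tight minimiser.* Among the minimisers of $\Phi$ at mass $s$, take one with least $\sum_i|f_i|$. Suppose an unsaturated target $j$ has $f_j>0$. Let $k>j$ be the first index with $f_k<f_{k-1}$. It exists because the last flow is zero, and it is a target with $\rho_k>0$.

Decrease the positive flows $f_j,\dots,f_{k-1}$ by a small common amount. This shifts used mass from $k$ to $j$, does not increase $\Phi$, and decreases $\sum_i|f_i|$, a contradiction. The case $f_{j-1}<0$ is symmetric. Hence the minimiser is tight, and its monotone plan attains the lower bound. ∎

## D Computing the simultaneous cut

**Proof of Theorem 2.** Each $\varphi_i$ is minimised at $0$. Thus $\Psi$ has a global minimiser in the range of step 1, and the subgradients of step 2 exist.

*A global minimum of the prefix sums.* Extend $\xi_i\in\partial\varphi_i(e_i)$ to all $i\in\mathbb Z$, periodically if $D=0$ and arbitrarily if $D>0$. Since $e_{i+N}=e_i+D$, we have $\xi_{i+N}\ge\xi_i$. Define $R_1=0$ and $R_{k+1}-R_k=\xi_k$.

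The difference $R_{k+N}-R_k$ is nondecreasing in $k$ and vanishes at $k=1$. Moving an index into $\{1,\dots,N\}$ by steps of $N$ therefore never increases $R$. So the index chosen in step 2 minimises $R$ over $\mathbb Z$.

Step 3 preserves this property, since $e_u<0$ implies $\xi_u\le0$ and $e_{u-1}>0$ implies $\xi_{u-1}\ge0$. By the range of $t$, some $i\in[N+1,2N]$ has $e_i\ge0$, and some $i\in[1-N,0]$ has $e_i\le0$. Step 3 therefore stops after $O(N)$ moves, with $e_{u-1}\le0\le e_u$. Since $e_u-e_{u-1}=\sigma_ub_u$, the atom $u$ is a source, and

$$\alpha=e_u\ge0,\qquad b_u-\alpha=-e_{u-1}\ge0 .$$

*Clipping a relaxed optimum.* Let $f$ minimise $\Phi$ for the relaxed instance at mass $K$. For $u\le i<u+N$, put $a_i=e_i-f_i$. At an interior atom, $a_i-a_{i-1}=\sigma_i(b_i-\rho_i)$. All targets are saturated, so $a$ is nondecreasing.

Let $\bar a_i$ be $a_i$ clipped to $[0,D]$, and let $\bar f_i=e_i-\bar a_i$. Thus $\bar f_i$ is $f_i$ clipped to $[e_{i-N},e_i]$. The increments of $\bar a$ lie between zero and those of $a$. So $\bar f$ saturates every target and respects every interior source. At the ends, $f_u\ge0\ge f_{u+N-1}$ gives

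$$0\le\bar f_u\le e_u,\qquad e_{u-1}\le\bar f_{u+N-1}\le0 .$$

Hence $\bar f$ is a flow of mass $K$ for the cut $(u,\alpha)$.

The subgradient inequalities at $e_i$ and $e_{i-N}$ give

$$\Phi(f)-\Phi(\bar f)\ \ge\ \sum_{i=u}^{u+N-1}\xi_i\,(-a_i)_+\;-\sum_{i=u}^{u+N-1}\xi_{i-N}\,(a_i-D)_+ .$$

The sequence $(-a_i)_+$ is nonnegative and nonincreasing. It is therefore a nonnegative combination of indicators of prefixes $[u,k]$, and each prefix contributes $R_{k+1}-R_u\ge0$. Likewise, $(a_i-D)_+$ is a nonnegative combination of indicators of suffixes $[k,u+N-1]$. With the minus sign, each suffix contributes $R_{k-N}-R_u\ge0$.

Thus $\Phi(\bar f)\le\Phi(f)$. Lemma 2 gives $\mathrm{PW}_{u,\alpha}(K)\le\mathrm{PW}^\infty_u(K)$, and Lemma 1 shows that the cut is simultaneous.

*Running time.* For $W_1$, take $t$ to be a median of the $H_i$ with weights $\ell_i$. Weighted selection finds one in linear time.

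In general, the kinks of $t\mapsto\varphi_i(H_i-t)$ lie in the sorted row $(F_i-G_j)_{|j-i|\le N}$, which contains $H_i$. So some entry of these $N$ implicit rows is a minimiser in the required range.

For a given $t$, merge the sorted sequences $(F_i-t)_{1\le i\le N}$ and $(G_j)_{-N\le j\le2N}$. This locates $t$ in every row in $O(N)$ time. It also gives both one-sided derivatives of every summand of $\Psi$, each of which is a signed toll.

We now prune as in Johnson and Mizoguchi (1978). Keep the interval of surviving entries in each row, starting with those in the required range. Let $t$ be a weighted median of the row medians, where each row is weighted by its number of survivors. Stop if $0\in\partial\Psi(t)$. Otherwise discard the entries equal to $t$ and those on the side containing no minimiser. At least a quarter of the survivors are discarded. There are thus $O(\log N)$ rounds, each taking $O(N)$ time and memory.

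A common convex combination of the left and right derivatives gives the $\xi_i$. Steps 2 and 3 take linear time. Finally, $t$ has the form $F_i-G_j$, which proves the claim about multiples of $w$. ∎

**Proof of Corollary 1.** Theorem 1.1 of Angrick et al. (2026) states that, for two sets of $n$ points on the line and $p\in\mathbb N$, the optimal $k$-matching costs under $|x-y|^p$ are computable for all $k\le n$ in total time $O(pn\log^2n)$.

By Theorem 2, $\alpha\in\{0,w\}$, so the cut consists of distinct, equally weighted points. Equalise the two cardinalities by adding dummy targets at distance greater than $NL$ from the interval. A dummy pair costs more than any matching of genuine points. Hence no optimal matching of size at most $K/w$ uses one, and the cited theorem gives the profile at multiples of $w$. Between these values the profile is linear, as for any minimum-cost flow problem with integral capacities. ∎

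## E Correctness of the sweep

### E.1 A dual certificate

**Proof of Lemma 3.** We maintain numbers $g_1,\dots,g_{N'}\in[0,\lambda]$ such that

$$g_i=\lambda\text{ at open sources},\qquad g_i=0\text{ at open targets},\qquad \xi_i:=g_i-g_{i+1}\in\partial\varphi_i(f_i)\quad(1\le i<N').\tag{1}$$

Initially $g=0$ works. Summing (1) over a candidate shows that $a_C\in S_C(\lambda)$.

*The certificate implies optimality.* Let $f'$ be a flow of the same mass, with used masses $\rho'$. Convexity and summation by parts give

$$\Phi(f')-\Phi(f)\ge\sum_ig_i\sigma_i(\rho_i'-\rho_i)=\sum_{\text{sources}}(\lambda-g_i)(\rho_i-\rho'_i)+\sum_{\text{targets}}g_i(\rho_i-\rho'_i).$$

Terms at open atoms vanish. Terms at closed atoms are nonnegative, because those atoms are saturated.

*Raising the price by $\delta$.* On a candidate, $\sum_{i\in C}\chi_C\xi_i=\lambda$ and the marginal is at least $\lambda+\delta$. We can therefore increase the numbers $\chi_C\xi_i$ by nonnegative amounts of total $\delta$ while keeping $\xi_i\in\partial\varphi_i(f_i)$. Keep $g$ fixed at the target endpoint. Then $g$ rises by $\delta$ at the source endpoint, and by amounts in $[0,\delta]$ inside the cell.

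On any other cell, add $\delta$ to $g$ if its open endpoints are sources, and add nothing otherwise. These changes agree at shared endpoints. They preserve (1) and keep $g$ in $[0,\lambda+\delta]$.

*Advancing.* If the marginal equals $\lambda$, each $\xi_i$ on the cell must be the derivative of $\varphi_i$ on the side towards which $f_i$ moves. The marginal is a sum of nondecreasing terms, so while it stays constant each term stays constant. Thus (1) continues to hold with the same $g$, including at the end of the advance.

*Closing.* This only removes a condition from (1).

Advances only increase used masses. While a target $j$ is open, the cell on its left has sign $0$ or $1$, and the cell on its right has sign $0$ or $-1$. Hence $f_{j-1}\ge0\ge f_j$, the flow is tight, and its monotone plan is optimal by Lemma 2.

If no candidate remains, all open atoms have the same type. One measure is then exhausted, so the mass is $K$. ∎

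### E.2 Meeting pairs

The interval $\partial_C(a)$ moves downwards as $a$ increases. So $S_C(\lambda)$, when nonempty, is a closed interval. As $\lambda$ grows, it moves down if $\chi_C=1$ and up if $\chi_C=-1$. The prices at which it is nonempty form an interval.

Let $v$ have upper cell $C$ and lower cell $C'$. We compute a meeting pair as follows.

- If only $C$ is a candidate, take $a^*=a_{C'}$ and $\kappa\in\partial_C(a^*)$.
- If only $C'$ is a candidate, take $a^*=a_C$ and $\kappa\in-\partial_{C'}(a^*)$.
- If both are candidates, let $a^*$ minimise $\sum_{i\in C\cup C'}\varphi_i(H_i-a)$. Choose it at a kink, or equal to $a_C$ if this function is constant. Since $0\in\partial_C(a^*)+\partial_{C'}(a^*)$, we can take $\kappa\in\partial_C(a^*)\cap(-\partial_{C'}(a^*))$.

In each case $a^*\in S_C(\kappa)\cap S_{C'}(\kappa)$. If $\kappa<\lambda$, monotonicity gives $a_C\le a^*\le a_{C'}$. Feasibility then forces all three levels to coincide, and we replace $\kappa$ by $\lambda$.

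The price never passes the least key. A meeting pair therefore remains valid until one of its two cells merges.

### E.3 Each iteration consists of safe moves

*Drift.* Let $\kappa>\lambda$ be the least key, and let $E$ be a candidate with endpoint $v$. Both $S_E(\lambda)$ and $S_E(\kappa_v)$ are nonempty, and $\lambda<\kappa\le\kappa_v$. So $S_E(\kappa)$ is nonempty. Its point nearest to $a_E$ is $\max S_E(\kappa)$ if $\chi_E=1$, and $\min S_E(\kappa)$ if $\chi_E=-1$. This is the first level, in the direction of advance, at which the marginal is at least $\kappa$.

Consider any $v$ in the heap. Since $\kappa\le\kappa_v$, the new level of its upper cell is at least $a_v^*$, and the new level of its lower cell is at most $a_v^*$. Levels move monotonically, so no atom is overdrawn, whatever the order of the advances.

The drift is now realised as follows. While the price is below $\kappa$, advance to its next kink any candidate whose marginal equals the price. If there is none, raise the price to the smaller of $\kappa$ and the least marginal. There are finitely many kinks, so this process ends, and it ends at the stated levels.

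*Contact and merge.* Now $\lambda=\kappa_v$. The clipped level still lies in $S_C(\lambda)\cap S_{C'}(\lambda)$. For instance, if $a_v^*>a_C$, the clipped level is $a_C\in S_C(\lambda)$, and it lies between the points $a_{C'}$ and $a_v^*$ of $S_{C'}(\lambda)$. The other case is symmetric.

A cell that is not a candidate is already at this level. A candidate moves inside its interval $S(\lambda)$, so it advances at marginal $\lambda$. If both cells reach the level, $v$ is saturated. Hence the stopping rule always finds an atom to close.

There are therefore at most $N'$ iterations, and the mass grows continuously from $0$ to $K$. By Lemma 3 and Theorem 2, the monotone plans along the way project to optimal circular plans with increasing marginals.

## F Complexity and plan recovery

### F.1 The data structure

Let $M\ge N$ bound the total number of kinks of the $\varphi_i$. Given these functions, we implement the sweep in $O(M\log M)$ time and $O(M)$ memory, for any toll system.

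The step function $\partial_C$ is determined by its value at $-\infty$ and by the positions and sizes of its drops. These data add when cells merge. Sort all drop positions once and replace them by ranks, giving equal positions the same rank. Each cell stores its ranks in a binary trie of depth $O(\log M)$, whose nodes hold the total drop below them.

One descent evaluates $\partial_C(a)$ or finds where $\partial_C$ passes a given value. A joint descent of two tries does the same for $\partial_C+\partial_{C'}$. So endpoints of $S_C(\lambda)$ and meeting pairs cost $O(\log M)$ each.

Tries are merged by the folklore recursion, which descends only into nodes present in both and fuses each such pair. There are initially $O(M\log M)$ nodes, so all merges together take $O(M\log M)$ time. To save memory, contract unary paths and store the dyadic rank interval of each remaining node. Each step in the uncontracted trie is then simulated in constant time, and the memory is $O(M)$.

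Each cell also stores a level and the price at which that level was written. If a candidate's stored price is smaller than the current $\lambda$, its true level is the nearest point of $S_C(\lambda)$, by Appendix E.3. A drift therefore costs constant time. Each iteration refreshes $O(1)$ levels and performs $O(1)$ descents and heap operations, besides the merge. It logs $O(1)$ numbers, so the schedule has size $O(N)$.

### F.2 Proof of Theorem 3(a)

For $W_1$ we have $M=O(N)$, and for general convex $h$ we have $M=O(N^2)$. It remains to recover $\pi_s$ in $O(M\log M)$ time and $O(M)$ memory.

Place a checkpoint at the start, after each drift, and after each contact advance. There are $O(N)$ checkpoints, and their masses are nondecreasing. Replaying the log gives the cells and stored levels at any checkpoint in $O(N)$ time. Weighted selection among the drops of each cell refreshes all levels in $O(M)$ time. Binary search thus finds two consecutive checkpoints whose masses bracket $s$, in $O(M\log N)$ time.

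If a single advance separates them, interpolate. If a drift separates them, the cells are fixed and disjoint during it, so they pass $O(M)$ kinks in total. Sort these advances by marginal and apply them until the mass is $s$. The monotone plan has $O(N)$ nonzero entries, and one merge pass gives the plan and its cost. ∎

### F.3 Proof of Theorem 3(b) and (c)

The run creates $O(N)$ cells. Divide the range of levels traversed by a candidate at the drops of $\partial_C$, and call the resulting nondegenerate intervals its *steps*. The *mass* of a step is its length, and its *slope* is the marginal on it. Different steps of one cell have different slopes.

A step is traversed only while the price equals its slope, and the price never decreases. Sorting all steps by slope therefore gives the profile. When a cell merges, a traversal of its contracted trie lists its $k$ steps in $O(k+\log M)$ time.

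*(b)* For $W_1$, each cell has $O(N)$ steps, so there are $O(N^2)$ in total. If all weights are multiples of $w$, so are all $H_i$ and all computed levels. Every step then has mass at least $w$, and there are at most $K/w$ steps. Sorting gives the stated bounds.

If all weights equal $w$, each step saturates exactly its two endpoints. Order the steps by slope, placing contact advances first, in logged order, among equal slopes. This is their order in the run, and it gives the nested active sets for all cardinalities.

*(c)* Scale the bin spacing to $1$. Then $N\le2n$, and all slopes are integers in $[0,n]$. Set aside the first and last step of each cell, which are $O(n)$ steps in total.

A cell with a remaining step of slope $j$ has steps of both smaller and larger slope. So $j\ge1$, and the cell exists when the price first reaches $j$. For fixed $j$, these cells are therefore disjoint. Each has length at least $j$, since its marginal is at most its length. The number of steps is thus at most

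$$O(n)+\sum_{j=1}^n\frac nj=O(n\log n).$$

As each step is listed, add its mass to an array indexed by slope. This takes $O(n\log n)$ time and $O(n)$ memory. ∎

## G The approximate profile for $W_p$

**Proof of Theorem 3(d).** Compute the exact cut by Theorem 2. We may assume $\varepsilon\le1/2$ and rescale it by a constant at the end. Implied constants depend on $p$.

*Rounding the tolls.* Gaps of length zero have zero tolls. At a gap of length $\ell=\ell_i>0$, a target at distance $x$ from the nearer end has toll

$$\tau=(x+\ell)^p-x^p\in\bigl[\ell^p,\ p\ell(x+\ell)^{p-1}\bigr].$$

Put $\Lambda=pN/\varepsilon$ and $U_i=p\Lambda^{p-1}\ell_i^p$. Replace $\tau$ by the largest number $\ell^p(1+\varepsilon)^k$, with $k\ge0$ an integer, that does not exceed $\min(\tau,U_i)$. The result is again a toll system.

If $\tau>U_i$, then $p>1$ and $x+\ell>\Lambda\ell$, so $\tau\le(\varepsilon/N)(x+\ell)^p$. This is at most $\varepsilon/N$ times the cost of any trip that pays the toll. A trip crosses at most $N$ gaps. Its true cost $c$ and rounded cost $\tilde c$ therefore satisfy

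$$\frac{1-\varepsilon}{1+\varepsilon}\,c\le\tilde c\le c .\tag{2}$$

Each gap has $O(\varepsilon^{-1}\log(N/\varepsilon))$ rounded values, and each change of value is located by binary search over the targets. So the rounded functions $\varphi_i$ have

$$M=O(\varepsilon^{-1}N\log(N/\varepsilon))$$

kinks and are built in $O(M\log N)$ time.

Run the sweep on them, and let $\widetilde{\mathrm{PW}}$ be the resulting profile. When merging tries, create a new node for each fused pair. This preserves the trie of every cell, within $O(M\log M)$ time and memory.

*Rounding the slopes.* Cover the slopes of all steps greedily by *windows* $I_k=[\lambda_k,(1+\varepsilon)\lambda_k]$, where $\lambda_k$ is the least slope not yet covered. Call $(C,k)$ *occupied* if the cell $C$ has a step with slope in $I_k$.

Keep all candidates of the run in a heap, keyed by their least uncovered slope. To process $I_k$, pop each cell whose key lies in it. With $O(1)$ descents, find the mass of that cell's steps in $I_k$ and its next slope, if any, and reinsert it. The time is $O(\log M)$ per occupied pair.

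Let $Q$ be the profile obtained by giving slope $\lambda_k$ to all the mass in $I_k$. Then $Q\le\widetilde{\mathrm{PW}}\le(1+\varepsilon)Q$, and (2) gives

$$Q\le\mathrm{PW}_\circ\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,Q .$$

*Counting occupied pairs.* The first and last occupied windows of all cells account for $O(N)$ pairs. For any other pair $(C,k)$, we have $\lambda_k>0$, and $C$ exists when the price first reaches $\lambda_k$. For fixed $k$, these cells are disjoint.

Consider a moment inside a step of $C$ with slope $\lambda\in I_k$. In (1), each $\xi_i$ with $i\in C$ is then a signed rounded toll. These numbers sum to $\pm\lambda$, and $|\xi_i|\le\lambda$ because $g\in[0,\lambda]$. So some $i\in C$ has $\lambda/N\le|\xi_i|\le\lambda$. This gap has positive length, and

$$\lambda\in[\ell_i^p,\ NU_i].$$

Charge $(C,k)$ to $(i,k)$. By disjointness, no pair $(i,k)$ is charged twice. Since $\lambda_{k+1}>(1+\varepsilon)\lambda_k$, only $O(\varepsilon^{-1}\log(N/\varepsilon))$ windows meet $[\ell_i^p,NU_i]$. There are thus $O(\varepsilon^{-1}N\log(N/\varepsilon))$ occupied pairs. As $\log M=O(\log(N/\varepsilon))$, the time bound follows. ∎

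## H Proof of the lower bounds

**A gadget.** Fix positive weights $\omega_1,\dots,\omega_r$ and bits $A_1,\dots,A_r$. Put $\Omega_j=\omega_1+\dots+\omega_j$, $\Omega_0=0$ and $\Omega=\Omega_r$. Define

$$T_0=0,\qquad T_k=4kr+A_k,\qquad c_k=\tfrac12(T_{k-1}+T_k)\qquad(1\le k\le r).$$

Place a source of weight $\omega_j$ at $j-1$ for each $j$, and a target of weight $\Omega$ at $r$. For $k=1,\dots,r$, add *ring $k$*: one atom of weight $\Omega$ on each side, at distance $c_k$ beyond the atoms already placed. For odd $k$, the left atom is a target and the right atom a source. For even $k$, the types are reversed. The gadget is balanced and has $3r+1$ atoms.

Shift $H$ by a constant so that it equals $\Omega_j$ on the $j$th unit gap. On both gaps of length $c_k$, it then equals $0$ for odd $k$ and $\Omega$ for even $k$.

We compute the profile by the moves of Lemma 3. In round $0$, the central sources are sent to the central target, nearest first, at slopes $1,\dots,r$. Each atom is closed when it saturates.

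In round $k\ge1$, the central cell is bounded by ring $k$ and has sign $(-1)^k$. Its level crosses $[0,\Omega]$, upwards for odd $k$ and downwards for even $k$. Both ring atoms then saturate and are closed. At a level $a\in(\Omega_{j-1},\Omega_j)$, its marginal is

$$m_{k,j}=(-1)^k\sum_{i\in C}\ell_i\,\mathrm{sgn}(H_i-a).$$

The unit gaps contribute $m_{0,j}:=r-2j+2$ to the sum, and $m_{k,j}=2c_k-m_{k-1,j}$. So round $k$ has a step of mass $\omega_j$ and slope

$$m_{k,j}=4kr+A_k+(-1)^k(r-2j+2),\qquad 1\le j\le r.\tag{3}$$

In round $k\ge0$, the price is at most $T_k+r$. Every other candidate is a single gap of length at least $c_{k+1}\ge T_k+2r-\tfrac12>T_k+r$. All price raises are therefore safe, and these steps form the profile.

The value (3) exceeds $r$ and determines $(k,j,A_k)$. Indeed, the ranges for different $k$ are disjoint, parity determines $A_k$, and $j$ then follows.

**Proof of Theorem 4.** For (a), take all $\omega_j=1$ and all $A_k=0$. There are $r+r^2$ distinct slopes.

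For (b), let $A,B$ be the two matrices. For $q=1,\dots,r$, build a gadget with bits $A_{kq}$ and weights $\omega_j=1+B_{qj}$. Place the gadgets in a row, separated by gaps of length $6r^2$. This length is at least every slope.

Run the gadgets at a common price $\lambda\le6r^2$. A separating gap $i$ carries no flow and satisfies $|g_i-g_{i+1}|\le\lambda\le\ell_i$. So the certificates (1) concatenate, and the joint profile is obtained by pooling the steps.

This profile has at most $r+2r^2\le N$ pieces, with integer slopes of size $O(r^2)$. The total mass at slope $4kr+1+(-1)^k(r-2j+2)$ is

$$\sum_qA_{kq}(1+B_{qj})=\sum_qA_{kq}+(AB)_{kj}.$$

Subtracting the row sums of $A$ gives $AB$ in $O(r^2)$ time.

Both constructions embed isometrically in any circle more than twice as long as their diameter, so both statements also hold on the circle. ∎
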